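\documentclass[aps,prl,twocolumn,amsmath,amssymb,reprint]{revtex4-1}
\newcommand{\Imem}{I_{\rm mem}}
\newcommand{\Irel}{I_{\rm rel}}
\newcommand{\Iirr}{I_{\rm irrel}}
\newcommand{\Irec}{I_{\rm rec}}
\newcommand{\KL}{\mathcal{D}}

\begin{document}
\title{Thermodynamic benefit of irrelevant information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This letter asks how much ``irrelevant'' information can be turned into work by an engine that reads one variable of a two-variable system and applies a potential to the other. For ergodic finite-state systems whose observed variable relaxes by heat-bath updates, the gain is bounded by the growth rate of a log-optimal portfolio. The bound is attained in the limit where the observed variable is slow. In that limit any nonzero correlation suffices for Carnot efficiency, and the work-maximizing memory is a sample from a tempered Bayesian posterior, which takes the place of the Information Bottleneck. If the manipulated variable jumps at most $\kappa$ times as fast as the observed one is updated, then at least a fraction $1/(1+\kappa)$ of the irrelevant information is dissipated. For two tethered overdamped particles with mobility ratio $\kappa$, under the usual smoothness assumptions, the fraction is at least $2/(1+\sqrt{1+\kappa})$. Neither constant can be improved.
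\end{abstract}
\maketitle

Szil\'ard's engine converts a recorded bit into work \cite{szilard}. It can repay the full cost of the record \cite{parrondo}, because its operator measures the very coordinate on which the piston acts. Still \cite{still} considered agents that observe one variable, $X$, but manipulate another, $Y$. A memory $M$ written at temperature $T$ costs at least $kT\Imem$, where $\Imem=I[M,X]$. She bounded the work derivable from it at temperature $T'$ by $kT'\Irel$, where $\Irel=I[M,Y]$. An isothermal cycle then dissipates the heat
\begin{equation}
-Q\geq kT\,\Iirr,\qquad \Iirr\equiv\Imem-\Irel. \label{still}
\end{equation}
At temperature ratio $\alpha=T'/T$, the best memory maximizes $\alpha\Irel-\Imem$, which is the Information Bottleneck \cite{IB}. Later studies of partially observable engines adopt this accounting \cite{daimer}.

These bounds rest on a hypothesis, Eq.~(2) of Ref.~\cite{still}: work extraction preserves the distribution of the other variables, given $Y$ and $M$. This is stronger than asking that the apparatus couple only to $Y$. If $X$ and $Y$ are correlated in equilibrium, they exert forces on each other. A displaced $X$ pulls on $Y$ as it relaxes, and the apparatus can resist that pull.

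The general limits of this effect have remained open. Work has been drawn from hidden degrees of freedom in experiment \cite{muruga}, and recoverable work is an old subject in linear response \cite{breuer,willems}. Bounds for local control exist when isolated evolution alternates with complete thermalization \cite{wilming}. Kolchinsky and Wolpert bound the accessible part of a measurement whenever a suitable projection commutes with the dynamics, as happens for symmetric or modular systems \cite{KW1}. They also show that restricted control of energies need not cause dissipation if the transition rates can be designed at will \cite{KW2}. Here the kinetics is given, and no such projection is assumed.

This paper shows that $kT'\Irel$ can be exceeded, and derives limits that take its place. For finite systems with heat-bath relaxation of $X$, we bound the gain at every speed, Eq.~(\ref{main}), and find the exact optimum and the optimal memory for slow $X$, Eqs.~(\ref{Phi}) and (\ref{tempered}). For tethered Brownian particles we obtain a sharp replacement for Eq.~(\ref{still}) at every mobility ratio, Eq.~(\ref{sqrt}).

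\paragraph{Engines with dynamics.}
We keep the cycle of Ref.~\cite{still} and specify what happens during work extraction. Energies in this step are measured in units of $kT'$, and $\KL$ is the relative entropy.

\paragraph{\bf 1. System:}
The state $z=(x,y)$ takes finitely many values. Its equilibrium distribution $p(x,y)$ has positive marginals $p_X$ and $p_Y$. Pairs with $p(x,y)=0$ are inaccessible.

\paragraph{\bf 2. Manipulation:}
A protocol is a bounded potential $V_t(y)$, piecewise smooth in time, that vanishes outside a finite time interval. Shifting it by a constant at intermediate times does not change the total work. We may therefore write $V_t=-\ln(r_t/p_Y)$, with $r_t$ a positive probability vector. The equilibrium at setting $r$, and its $X$-marginal, are
\begin{equation}
p_r(x,y)=r(y)p(x|y),\quad p_r(x)=\sum_y r(y)p(x|y).
\end{equation}
Changing $r$ to $r'$ while $Y=y$ delivers the work $\ln[r'(y)/r(y)]$.

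\paragraph{\bf 3. Kinetics:}
The system is an irreducible Markov jump process in which one variable changes at a time. Jumps of $X$ have rates $\gamma A_y(x\to x')$ that do not depend on $r$. Jumps of $Y$ have rates $B_{x,r}(y\to y')$ that are continuous in $r$ and connect all values of $y$ accessible at that $x$. All rates obey detailed balance with respect to $p_r$. The parameter $\gamma>0$ sets the speed of $X$. We say that $X$ has \emph{heat-bath} kinetics if $A_y(x\to x')=p(x'|y)$.

\paragraph{\bf 4. Memory:}
The memory takes finitely many values and is drawn from a map $p(m|x)$. Its value selects the protocol, which starts from the distribution $p(x|m)p(y|x)$. As in Ref.~\cite{still}, writing is reversible and costs $kT\Imem$, and the temperature changes preserve all distributions and need no net work. The system returns to equilibrium between cycles.

Let $w$ be the work delivered by the protocol, and define the \emph{gain} $G$ of a memory as the supremum of $\langle w\rangle$ over all choices of protocols. No limit is placed on their duration. The best net work and efficiency are then
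\begin{equation}
W_{\rm net}=kT(\alpha G-\Imem),\qquad \eta=1-\frac{\Imem}{\alpha G}, \label{net}
\end{equation}
and the least isothermal dissipation is $kT(\Imem-G)$.

One step will be used repeatedly. From any setting $r$, let the system equilibrate, and return along a straight line to $p_Y$ in $N$ equal steps $r_j\to r_{j+1}$, equilibrating after each. The mean work delivered is $-\sum_j\KL[r_j\|r_{j+1}]=O(1/N)$. We call this a \emph{release}. Its cost can be made arbitrarily small.

\paragraph{Relevant information is not the limit.}
Given $m$, switch suddenly to $r(y)=p(y|m)$, or to a positive approximation of it, and then release. The switch delivers $\KL[p(y|m)\|p_Y]$ on average, so $G\geq\Irel$.

Now suppose that $p(x,y)>0$ everywhere, and take an $m$ for which $r\neq p_Y$. Then $V=-\ln(r/p_Y)$ is not constant. Just after the switch, $Y$ has the conditional distribution $p(y|x)=e^{V(y)}p_r(y|x)p_r(x)/p(x)$. The weights
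\begin{equation}
c(y,y')=\sum_x p(x|m)\frac{p_r(x)}{p(x)}\,p_r(y|x)B_{x,r}(y\to y') \notag
\end{equation}
are symmetric by detailed balance, and they connect all values of $y$. At that moment, therefore,
\begin{equation}
\frac{d\langle V\rangle}{dt}=-\frac12\sum_{y\neq y'}c(y,y')\bigl[e^{V(y)}\!-e^{V(y')}\bigr]\bigl[V(y)-V(y')\bigr] \notag
\end{equation}
is strictly negative. A short time later, $Y$ has a marginal $r'\neq r$. Switching to $r'$ before the release delivers a further $\KL[r'\|r]>0$. Thus, for positive $p$ and any kinetics as in item 3,
\begin{equation}
G>\Irel\quad\text{whenever}\quad\Irel>0. \label{strict}
\end{equation}

\paragraph{Gain derivable from a slow observable.}
Fix a positive $r$ and let $r_s=(1-s)p_Y+sr$. Raise $s$ from 0 to 1 in small steps, pausing after each. Suppose first that $\gamma=0$, so that $x$ is frozen. During a long pause, $Y$ approaches the distribution $p_{r_s}(y|x)$. With long pauses and many steps, the mean work at given $x$ tends to
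\begin{align}
\int_0^1\!ds\sum_y\frac{r_s(y)p(x|y)}{p_{r_s}(x)}\,\frac{\partial_s r_s(y)}{r_s(y)}
&=\int_0^1\!ds\,\partial_s\ln p_{r_s}(x)\notag\\
&=\ln\frac{p_r(x)}{p(x)}. \label{ramp}
\end{align}
Fix a ramp of finite duration that comes within $\epsilon$ of this value. Its mean work is continuous in $\gamma$, so it comes within $2\epsilon$ for all sufficiently small $\gamma>0$. A release, slow on the time scale of $X$, completes the protocol.

The agent can choose $r$ according to $m$. This motivates the \emph{recoverable information}
\begin{align}
\Irec&\equiv\sum_m p(m)\max_r\sum_x p(x|m)\ln\frac{p_r(x)}{p(x)}\notag\\
&=\Imem-\sum_m p(m)\min_r\KL[p(x|m)\|p_r(x)]. \label{Irec}
\end{align}
Here $r$ may have zeros, since replacing it by $(1-\epsilon)r+\epsilon p_Y$ loses at most $-\ln(1-\epsilon)$. We have shown that, for any kinetics as in item 3,
\begin{equation}
\liminf_{\gamma\to0}G\geq\Irec. \label{ach}
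\end{equation}
Because $p_r(x)/p(x)=\sum_y p(y|x)r(y)/p(y)$, the choice $r(y)=p(y|m)$ and Jensen's inequality give $\Irel\leq\Irec\leq\Imem$.

Equation (\ref{Irec}) is the growth rate of a log-optimal portfolio \cite{cover}, in which asset $y$ returns $p(x|y)/p(x)$ on outcome $x$. For $X=Y$ it reduces to the known correspondence between work extraction and betting on a horse race \cite{vinkler}.

\paragraph{Lower bound on dissipation.}
Assume now that $X$ has heat-bath kinetics, and that the total rate of $Y$-jumps out of any state is at most $\kappa\gamma$, for every $r$. The kinetics of $Y$ is otherwise arbitrary.

Give the protocols for different $m$ a common duration by adding idle time. Generate the dynamics with two independent Poisson clocks, which are also independent of $M$ and of the initial state. The first has rate $\gamma$ and redraws $x$ from $p(x|y)$. The second has rate $\kappa\gamma$ and moves $y$ to $y'\neq y$ with probability $B_{x,r_t}(y\to y')/(\kappa\gamma)$.

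Condition on $m$ and on both clocks, and let $t_1<\dots<t_N$ be the ticks during the protocol. The successive states $z_0,\dots,z_N$ form a Markov chain. Its $j$th kernel, $K_j$, obeys detailed balance with respect to $p_j\equiv p_{r_{t_j}}$. The state is constant between ticks, so with $p_0=p_{N+1}=p$ the work is
\begin{equation}
w=\sum_{j=0}^N\ln\frac{p_{j+1}(z_j)}{p_j(z_j)}. \notag
\end{equation}
Applying detailed balance to each kernel gives Crooks' path identity \cite{crooks},
\begin{equation}
e^w p(z_0)\prod_j K_j(z_{j-1}\!\to z_j)=p(z_N)\prod_j K_j(z_j\!\to z_{j-1}). \notag
\end{equation}
Sum over $z_1,\dots,z_N$. The result is
\begin{equation}
\langle e^w|z_0\rangle=\frac{\nu(z_0)}{p(z_0)}, \label{crooks}
\end{equation}
where $\nu$ is the probability distribution obtained from $p$ by applying $K_N$ first and $K_1$ last.

The distribution $\nu$ is constrained. A redraw of $X$ always produces a distribution of the form $p_r(x,y)$, and a move of $Y$ leaves the $X$-marginal unchanged. Since $p$ itself has this form, the $X$-marginal of $\nu$ equals $p_r(x)$ for some $r$. Given $x$ and $m$, the initial $y$ has distribution $p(y|x)$. Averaging Eq.~(\ref{crooks}) over it and using Jensen's inequality yields
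\begin{equation}
\langle w|x\rangle\leq\ln\frac{\nu(x)}{p(x)}=\ln\frac{p_r(x)}{p(x)}. \label{jensen}
\end{equation}
The vector $r$ depends on $m$ and on the clocks, but not on $x$. Averaging over $x$ and $m$ therefore gives at most $\Irec$, for every realization of the clocks.

With probability $1/(1+\kappa)$, the $X$-clock is the first to tick. Then either $N=0$ or $K_1$ is a redraw, and in both cases $\nu(x,y)=\nu(y)p(x|y)$. By Eq.~(\ref{crooks}), the mean work given $m$ is now at most
\begin{equation}
\sum_y p(y|m)\ln\frac{\nu(y)}{p(y)}\leq\KL[p(y|m)\|p_Y], \notag
\end{equation}
which averages to $\Irel$. Combining the two cases,
\begin{equation}
G\leq\frac{\Irel+\kappa\Irec}{1+\kappa}. \label{main}
\end{equation}
Since $\Irec\leq\Imem$, an isothermal engine obeys
\begin{equation}
-Q\geq\frac{kT}{1+\kappa}\,\Iirr. \label{linear}
\end{equation}
Still's bounds are the limit $\kappa\to0$, in which $X$ relaxes before $Y$ can respond.

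The rates along any given protocol are bounded, so $G\leq\Irec$ holds even without a uniform bound $\kappa$. Together with Eq.~(\ref{ach}), this shows that for heat-bath kinetics
\begin{equation}
\sup_{\gamma>0}G=\lim_{\gamma\to0}G=\Irec. \label{exact}
\end{equation}
Hence $\Irec$ is also the largest gain that can be guaranteed for a slow observable whose kinetics is otherwise unspecified.

Equation (\ref{linear}) needs only $A_y(x\to x')\geq p(x'|y)$. To see this, assign the excess jumps to a third clock. Their kernel preserves every $p_r$, so the bound $\Irel$ still applies when a redraw precedes the first tick of the $Y$-clock. Otherwise the inequality in Eq.~(\ref{jensen}) gives the bound $\Imem$.

\paragraph{An engine that approaches the bound.}
Let $X$ be uniform on $\{1,\dots,n\}$. Let $Y=X$ with probability $\delta\in(0,1)$, and $Y=0$ otherwise. Take $M=X$ and write $L=\ln n$, so that $\Imem=\Irec=L$ and $\Irel=\delta L$. Give $X$ heat-bath kinetics, and redraw $Y$ from $p_r(y|x)$ at rate $\kappa\gamma$.

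Let $1_m$ be the point mass at $y=m$. Switch to $r=(1-L/n)p_Y+(L/n)1_m$, wait for a time $\sqrt L/\gamma$, switch to $r'=(p_Y+1_m)/2$, and release. Each switch delivers at least $-\ln2$, whatever the state. If $y=m$, the second one delivers at least $\ln[n/(L+1)]-\ln2$, because $r(m)\leq(L+1)/n$.

While $y=m$, the value $x=m$ cannot change. While $x=m$, a redraw of $Y$ gives $y=m$ with probability $r(m)/[r(m)+r(0)/n]\geq1-1/L$. The second switch thus finds $y=m$ if two conditions hold. First, either $y=m$ initially, or the $Y$-clock ticks first and does so during the wait. Second, no redraw of $Y$ at $x=m$ fails during the wait. The probability of this is at least
\begin{equation}
\delta+(1-\delta)\frac{\kappa}{1+\kappa}-e^{-\sqrt L}-\frac{\kappa}{\sqrt L}. \notag
\end{equation}
With Eq.~(\ref{main}), it follows that $G/L\to(\delta+\kappa)/(1+\kappa)$ as $n\to\infty$. The coefficients in Eqs.~(\ref{main}) and (\ref{linear}) are therefore optimal for every $\kappa$ and every ratio $\Irel/\Imem\in(0,1)$.

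\paragraph{Finding the best memory.}
By Eqs.~(\ref{net}) and (\ref{exact}), the agent with a slow heat-bath observable should maximize $\alpha\Irec-\Imem$. This is an instance of the trade-off between description rate and investment growth studied by Erkip and Cover \cite{erkip}. For $\alpha\geq1$ it can be solved with the dual form of a rate--distortion problem \cite{blahut}.

Take any memory, with maximizers $r_m$ in Eq.~(\ref{Irec}), and set $\pi=\sum_m p(m)r_m$. Concavity of the logarithm, followed by convexity of $t^\alpha$, gives
\begin{align}
\alpha\Irec-\Imem
&=\left\langle\ln\left[\frac{p(m)}{p(m|x)}\Bigl(\frac{p_{r_m}(x)}{p(x)}\Bigr)^{\alpha}\right]\right\rangle\notag\\
&\leq\sum_x p(x)\ln\sum_m p(m)\Bigl(\frac{p_{r_m}(x)}{p(x)}\Bigr)^{\alpha}\notag\\
&\leq\sum_x p(x)\ln Z_\pi(x), \label{chain}
\end{align}
where $Z_\pi(x)=\sum_y\pi(y)[p(x|y)/p(x)]^\alpha$.

Conversely, let $\pi$ maximize the last line, and let the memory take values in the range of $Y$, with
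\begin{equation}
p(m|x)=\frac{\pi(m)\,p(x|Y\!=\!m)^\alpha}{\sum_y\pi(y)\,p(x|y)^\alpha}. \label{tempered}
\end{equation}
Write $J=\langle\ln[p(x|Y\!=\!m)/p(x)]\rangle$. The choice $r=1_m$ shows that $\Irec\geq J$. Also, $\Imem\leq\langle\ln[p(m|x)/\pi(m)]\rangle=\alpha J-\langle\ln Z_\pi\rangle$. This memory therefore attains the bound, and
\begin{align}
\Phi(\alpha)&\equiv\max_{p(m|x)}\,(\alpha\Irec-\Imem)\notag\\
&=\max_\pi\sum_x p(x)\ln\sum_y\pi(y)\Bigl(\frac{p(x|y)}{p(x)}\Bigr)^{\alpha}. \label{Phi}
\end{align}
With heat-bath kinetics, no memory and no protocol yields more than $kT\Phi(\alpha)$ per cycle at any speed, and this value is approached as $\gamma\to0$.

For $\alpha>1$, equality in Eq.~(\ref{chain}) forces each $r_m$ to be concentrated on values of $y$ with the same $p(x|y)$. It also forces $p(m|x)\propto p(m)p_{r_m}(x)^\alpha$. Every maximizer thus has the form (\ref{tempered}), up to relabeling and splitting of memory states.

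Equation (\ref{tempered}) is a tempered posterior, as used in generalized Bayesian inference \cite{bissiri}, and its exponent is the ratio of the bath temperatures. The agent samples a hypothesis about $Y$, confines $Y$ to that value faster than $X$ can move, and lets go slowly. Finding the prior $\pi$ is a concave maximization.

\paragraph{Reaching Carnot efficiency.}
Let the memory sample the ordinary posterior, $p(m|x)=p(Y\!=\!m|x)$. Then $p(x|m)=p(x|Y\!=\!m)$, and the relative entropies in Eq.~(\ref{Irec}) vanish at $r=1_m$. Hence $\Irec=\Imem=I[X,Y]$. The Second Law gives $G\leq\Imem$. By Eq.~(\ref{ach}), any system as in items 1--3 with $I[X,Y]>0$ therefore has
\begin{equation}
W_{\rm net}\to k(T'-T)\,I[X,Y],\qquad\eta\to1-\frac{T}{T'}
\end{equation}
as $\gamma\to0$. An arbitrarily small temperature difference can drive the engine, provided that $X$ is slow enough.

\paragraph{Examples.}
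In the joint distribution of Still's example, $X$ can be reduced to three equally likely values. Two of them determine a binary $Y$, and the third leaves it a fair coin. By symmetry and concavity the uniform $\pi$ is optimal, and $\Phi=\frac23(\alpha-1)\ln2$. The memory (\ref{tempered}) records $Y$ when it is known and guesses otherwise. It has $\Imem=\frac23\ln2$ and $\Irel=\frac56\ln5-\ln3$. Equation (\ref{still}) would charge it about $0.22\,kT$ per isothermal cycle. With slow $X$, the loss tends to zero.

For two spins with $p(x,y)=(1+\rho xy)/4$ and $0<\rho<1$, the same reasoning gives
\begin{equation}
\Phi(\alpha)=\ln\frac{(1+\rho)^\alpha+(1-\rho)^\alpha}{2}.
\end{equation}
Here every memory satisfies $\Irel\leq\rho^2\Imem$ \cite{AG}, so the Information Bottleneck allows no net work for $\alpha\leq1/\rho^2$. At $\alpha=1/\rho^2$, however, $\Phi\geq\rho^{-2}\ln(1+\rho)-\ln2$, which diverges as $\rho\to0$. The gap between the two optima is unbounded even for four microstates.

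\paragraph{Many systems at once.}
Consider $n$ independent copies of the system, with one joint memory and a joint potential $V_t(y_1,\dots,y_n)$. Let each $X_i$ have heat-bath kinetics with its own clock. Equation (\ref{crooks}) and the inequality in Eq.~(\ref{jensen}) hold as before.

Fix the clocks, and consider the reversed chain that defines $\nu$. Number the copies in the order of their last redraw in this chain, starting with those that are never redrawn. When $X_i$ is redrawn for the last time, the variables $X_{<i}=(X_1,\dots,X_{i-1})$ already have their final values. Thus $\nu(x_i|x_{<i})=p_r(x_i)$, where $r$ is the distribution of $Y_i$ at that step, given $x_{<i}$. For a copy that is never redrawn, the same holds with $r=p_Y$.

Regard $M_i=(M,X_{<i})$ as a memory of $X_i$. By the factorization of $\nu$ just found, the mean work is at most the sum of the recoverable informations of the $M_i$. By independence, $I[M,(X_1,\dots,X_n)]=\sum_i I[M_i,X_i]$. Applying Eq.~(\ref{Phi}) to each $M_i$ and averaging over the clocks gives
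\begin{equation}
W_{\rm net}\leq n\,kT\,\Phi(\alpha).
\end{equation}
Collective operation does not raise the optimum.

\paragraph{Brownian engines.}
Now replace the jump process by two overdamped particles on a line, with energy $U(x-y)+U_0(y)+V_t(y)$. The tether $U$ and the trap $U_0$ are smooth and confining, and need not be harmonic. The mobilities, with $kT'$ absorbed, are $\mu_x$ and $\mu_y=\kappa\mu_x$. We make the customary assumption that the density $P_t(x,y)$, given $m$, is smooth and positive, and decays fast enough to differentiate under integrals and integrate by parts.

The Fokker--Planck equation is $\partial_tP+\nabla\cdot(Pv)=0$, with $v_i=-\mu_i\partial_i\ln(P/p_{r_t})$. The entropy production rate is $\sigma=\langle v_x^2\rangle/\mu_x+\langle v_y^2\rangle/\mu_y$. Differentiating $\KL[P_t\|p_{r_t}]$ gives $\langle\partial_tV_t\rangle-\sigma$, so a protocol of duration $\tau$ delivers
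\begin{equation}
\langle w\rangle=\KL[P_0\|p]-\KL[P_\tau\|p]-\int_0^\tau\sigma\,dt. \label{balance}
\end{equation}
We follow the conditional part of the relative entropy, as is done in the analysis of adaptive biasing methods \cite{LRS}:
\begin{equation}
C_t=\langle\ell\rangle,\qquad\ell(x,y)=\ln\frac{P_t(x|y)}{p(x|y)}. \notag
\end{equation}
The average of $C_0$ over $m$ is $I[M,X|Y]=\Iirr$.

Let $a(y)=\langle\partial_x\ell|y\rangle$ and $u(y)=\langle v_y|y\rangle$. Both partial derivatives of $\ln P(x|y)$ have conditional mean zero, and $p(x|y)$ depends only on $x-y$. Hence $\langle\partial_y\ell|y\rangle=-a$. Since $\ln(P/p_{r_t})-\ell$ does not depend on $x$, we have
\begin{equation}
v_x=-\mu_x\partial_x\ell,\qquad v_y=u-\mu_y(\partial_y\ell+a). \notag
\end{equation}
Define $S=\mu_x\langle(\partial_x\ell)^2\rangle+\mu_y\langle(\partial_y\ell+a)^2\rangle$, and note that $S\geq\mu_x\langle a^2\rangle$ by Jensen's inequality. Using $\langle\partial_t\ell\rangle=0$, we find
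\begin{equation}
\sigma=S+\frac{\langle u^2\rangle}{\mu_y},\qquad
\dot C=\langle v\cdot\nabla\ell\rangle=-S-\langle ua\rangle. \notag
\end{equation}
Choose $\lambda=2/(1+\sqrt{1+\kappa})$, which lies in $(0,1)$ and solves $4(1-\lambda)=\kappa\lambda^2$. Then
\begin{align}
\sigma+\lambda\dot C&\geq\Bigl\langle(1-\lambda)\mu_xa^2-\lambda ua+\frac{u^2}{\mu_y}\Bigr\rangle\notag\\
&=\frac1{\mu_y}\Bigl\langle\bigl(u-\tfrac12\lambda\mu_ya\bigr)^2\Bigr\rangle\geq0. \notag
\end{align}
Insert this into Eq.~(\ref{balance}), and use $\KL[P_\tau\|p]\geq C_\tau\geq\lambda C_\tau$. The result is $\langle w\rangle\leq\KL[P_0\|p]-\lambda C_0$. Averaging over $m$ gives $G\leq\Imem-\lambda\Iirr$. For an isothermal engine,
\begin{equation}
-Q\geq\frac{2\,kT}{1+\sqrt{1+\kappa}}\,\Iirr, \label{sqrt}
\end{equation}
whatever the shapes of the tether, the trap, and the applied potential.

\paragraph{A protocol for a harmonic tether.}
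Let $y$ and $x-y$ be independent centered Gaussians in equilibrium, with variances $\rho^2$ and $s=1-\rho^2$, where $0<\rho<1$. Then $X$ has unit variance and correlation $\rho$ with $Y$. Apply a uniform force $h_t$ to $Y$. Given $m$, the means $b=\langle y\rangle$ and $f=\langle x-y\rangle$ obey
\begin{equation}
\dot b=\mu_y\Bigl(h+\frac fs-\frac b{\rho^2}\Bigr),\qquad\dot f=-\frac{\mu_xf}{s}-\dot b. \notag
\end{equation}
They start at $b_0=\rho^2\xi$ and $f_0=s\xi$, where $\xi=\langle x|m\rangle$. The force vanishes before and after the protocol, so
\begin{equation}
\langle w\rangle=-\int h\dot b\,dt=\int\Bigl(\frac{f\dot b}{s}-\frac{\dot b^2}{\mu_y}-\frac{b\dot b}{\rho^2}\Bigr)dt. \notag
\end{equation}
Choose $h_t$ such that $\dot b=\lambda\mu_yf/(2s)$. This is a predetermined function of time, and requires no further measurement. Then $f$ decays at the rate $\mu_x\sqrt{1+\kappa}/s$, and the first two terms integrate to $(1-\lambda)f_0^2/(2s)$. Once $f$ is negligible, remove the force quasistatically. This adds nothing to those two terms and returns $b$ to zero, so the third term totals $b_0^2/(2\rho^2)$. The mean work thus approaches $(1-\lambda s)\xi^2/2$.

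Take the one-bit memory $p(m|x)=(1+m\tanh\epsilon x)/2$, with $m=\pm1$. It has $\xi=m\epsilon+O(\epsilon^3)$ and $\Imem=\epsilon^2/2+O(\epsilon^4)$, so $\langle w\rangle/\Imem\to1-\lambda s$ as $\epsilon\to0$. On the other hand, every memory of a Gaussian pair satisfies $\Irel\leq\rho^2\Imem$ \cite{erkip,chechik}, that is, $\Iirr\geq s\Imem$. The coefficient in Eq.~(\ref{sqrt}) therefore cannot be increased, and the supremum of $G/\Imem$ is exactly $1-\lambda s$. The harmonic engine can produce net work if and only if
\begin{equation}
\frac{T'}{T}>\left[1-\frac{2(1-\rho^2)}{1+\sqrt{1+\kappa}}\right]^{-1}. \label{threshold}
\end{equation}
As $\kappa\to0$, this becomes the Information Bottleneck threshold $1/\rho^2$, which diverges for weak correlations. For equal mobilities it stays below $3+2\sqrt2\simeq5.83$, however small $\rho$ is.

\paragraph{Discussion.}
Which part of a memory is useful depends on time scales as well as on correlations. With heat-bath kinetics, the two extremes lead to different rules of inference. A fast observable selects the Information Bottleneck, and a slow one selects posterior sampling. Between them, Eqs.~(\ref{linear}) and (\ref{sqrt}) say how much of the loss in Eq.~(\ref{still}) is unavoidable. Equation (\ref{threshold}) could be tested with two coupled colloidal particles.

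These results have limits. They concern systems of two variables, and work per cycle rather than power. The bounds at finite $\kappa$ have optimal coefficients, but do not give the gain of every individual engine. Finally, $\Irec$ is achievable for any slow kinetics in the finite-state model, but it has been shown to be an upper bound only for heat-bath relaxation of $X$. The exact gain for other kinetics remains to be found.

\end{document}
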